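# Optimal Convergence Time for Constrained Stochastic Programs with Non-convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller observes i.i.d. states with an unknown distribution, and each state determines the decisions available in its slot. The aim is to find a mean decision vector that is nearly stationary for a smooth non-convex cost under linear constraints. Wei and Neely obtained convergence time $O(1/\varepsilon^3)$ for this problem, and $O(1/\varepsilon^2)$ under Slater's condition. We obtain $O(1/\varepsilon^2)$ for every feasible problem, with the linear constraints satisfied exactly. More generally, for $\varepsilon\le\delta\le\sqrt\varepsilon$, Frank-Wolfe gap $\varepsilon$ at distance $\delta$ from the achievable region is reached with high probability in $O(1/(\varepsilon\delta^2))$ slots. We prove that this dimension-free bound is optimal up to logarithms among all statistics-unaware algorithms, including those that store every state and have unlimited computation. It follows that $1/3$ is the optimal dimension-free convergence exponent for non-convex opportunistic scheduling.

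## 1 Introduction

Time is divided into slots $t\in\{0,1,2,\dots\}$. In slot $t$ a controller sees a random state $S[t]$ and picks a vector $x_t$ from a nonempty compact option set $\mathcal X_{S[t]}$. The states are i.i.d., and all option sets lie in a known compact convex set $\mathcal B\subseteq\mathbb R^d$. Let $\Gamma$ be the closure of the set of means $\mathbb E[x_t]$ produced by stationary randomized rules. This set is compact and convex [2]. The problem is

$$\min\ f(\gamma)\quad\text{s.t.}\quad \gamma\in\Gamma,\qquad \langle \mathbf a_i,\gamma\rangle\le b_i,\quad i=1,\dots,N. \tag{1}$$

The controller is *statistics-unaware*: it does not know the distribution of $S[t]$, so it does not know $\Gamma$. In opportunistic scheduling, $S[t]$ describes the channels, $x_t$ is the vector of transmission rates, $\Gamma$ is the capacity region, and $-f$ is the network utility.

Let $\mathcal P$ be the set of points of $\mathcal B$ that satisfy the linear constraints, and assume $\Gamma\cap\mathcal P\ne\emptyset$. Stationarity is measured by the Frank-Wolfe gap

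$$\mathcal G(\gamma)=\max_{v\in\Gamma\cap\mathcal P}\langle\nabla f(\gamma),\gamma-v\rangle .$$

**Definition 1.1.** A random vector $\gamma\in\mathcal B$ is an *$(\varepsilon,\delta)$-solution* if

$$\mathbb E[\mathcal G(\gamma)]\le\varepsilon,\qquad \mathbb E[\operatorname{dist}(\gamma,\Gamma)^2]\le\delta^2,\qquad \langle\mathbf a_i,\mathbb E[\gamma]\rangle-b_i\le\varepsilon\ \text{ for all } i.$$

The *convergence time* is the number of slots used to produce one. The case $\delta=\sqrt\varepsilon$ is the $\varepsilon$-near local optimality of Wei and Neely [1]. The case $\delta=\varepsilon$ arises when the solution must be realized by a schedule, because moving a point by $\delta$ can change its gap by order $\delta$.

### 1.1 Prior work with convex objectives

For convex $f$, the drift-plus-penalty method [2] and the primal-dual Frank-Wolfe method [1] have convergence time $O(1/\varepsilon^2)$ when Lagrange multipliers exist. Without linear constraints, the optimal error after $T$ slots for smooth $f$ is $\Theta(\log T/T)$, and the converse covers every statistics-unaware algorithm [3, 4]. In online convex optimization, exponential Lyapunov functions remove Slater's condition at a logarithmic cost [5, 6].

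### 1.2 Prior work with non-convex objectives

On a known set, the Frank-Wolfe method reaches gap $\varepsilon$ in $O(1/\varepsilon^2)$ steps [7]. The closest work to this paper is [1], which treats problem (1). For $\delta=\sqrt\varepsilon$, its Theorem 4.1 gives convergence time $O(1/\varepsilon^3)$. Its Theorem 4.2 gives $O(1/\varepsilon^2)$ under Slater's condition, with constants that diverge as the Slater margin vanishes. That condition excludes equality constraints, including the consensus constraints of distributed optimization. Both theorems bound signed expectations, so errors in different runs may cancel. We know of no later improvement for this model.

Several later methods treat non-convex constrained problems when linear minimization over the underlying sets is exact. They include a proximal level method that finds near-KKT points in $O(\varepsilon^{-3}\log(1/\varepsilon))$ steps [8], and splitting and smoothing methods [9, 10]. In (1), no exact oracle for $\Gamma$ is available.

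The lower bounds in [11, 12] concern methods that see only noisy gradients. They do not apply to a controller that knows $f$ and sees entire option sets.

### 1.3 Contributions

- **Achievability.** Theorem 3.1 gives convergence time $O(1/(\varepsilon\delta^2))$ for $\varepsilon\le\delta\le\sqrt\varepsilon$. For the criterion of [1], this improves $O(1/\varepsilon^3)$ to $O(1/\varepsilon^2)$ without a constraint qualification. The linear constraints hold in every run, the other guarantees hold with high probability, and the bound does not depend on $d$, $N$, $\mathbf a_i$ or $b_i$.
- **Cost per slot.** Each slot uses one linear minimization over $\mathcal X_{S[t]}$ and one over a known convex set. Theorem 3.2 dispenses with the second and meets the criterion of [1] in $O(\varepsilon^{-2}\log(1/\varepsilon))$ slots.
- **Converse.** Theorem 4.1 shows that every statistics-unaware algorithm needs $1/(\varepsilon\delta^2)$ slots up to logarithms, even when $N=0$. The hard instances have very large dimension, so the converse concerns dimension-free guarantees, such as those of [1] and of this paper.

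## 2 Algorithm

As in [1], assume that on $\mathcal B$ the gradient $\nabla f$ is $L$-Lipschitz, $\|\nabla f\|\le M$ and $|f|\le K$, and that $\mathcal B$ has diameter at most $D$. Norms are Euclidean, and minimizers are selected measurably. Fix $\varepsilon>0$, $\delta\in(0,D]$ and a failure probability $\beta\in(0,1/2]$. Put $r=\delta/12$.

For $\gamma\in\mathcal P$, define the *descent set* and the *margin*

$$Y(\gamma)=\{y\in\mathcal P:\langle\nabla f(\gamma),y-\gamma\rangle\le-\varepsilon\},\qquad \mu(\gamma)=\operatorname{dist}(Y(\gamma),\Gamma),$$

with $\mu(\gamma)=D$ if $Y(\gamma)$ is empty. The controller knows $Y(\gamma)$. If $\mathcal B$ is a polytope, linear minimization over $Y(\gamma)$ is a linear program. The definitions give

$$\mu(\gamma)>0\ \Longrightarrow\ \mathcal G(\gamma)<\varepsilon. \tag{2}$$

The algorithm uses two routines. Within each, slots are numbered from zero.

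**Probe$(Y,\alpha,\lambda)$** takes a nonempty compact convex $Y\subseteq\mathcal B$, an accuracy $\alpha>0$ and a confidence parameter $\lambda\ge1$. Set $n=\lceil 9D^2\lambda/\alpha^2\rceil$ and $Q_0=0$. For $t<n$, choose

$$x_t\in\operatorname*{argmin}_{x\in\mathcal X_{S[t]}}\langle Q_t,x\rangle,\qquad y_t\in\operatorname*{argmax}_{y\in Y}\langle Q_t,y\rangle,\qquad Q_{t+1}=Q_t+x_t-y_t.$$

Return the *estimate* $\|Q_n\|/n$ and the average $\bar y$ of the $y_t$.

**Descend$(u)$** takes $u\in\mathcal P$. Set $n=\lceil 640D^2/r^2+LD^2/\varepsilon\rceil$, $\eta=1/n$, $\gamma_0=u$ and $z_0=0$. For $t<n$:

1. If $Y(\gamma_t)$ is empty, return the one-element *list* $(\gamma_t)$.
2. Choose $x_t\in\operatorname{argmin}_{x\in\mathcal X_{S[t]}}\langle z_t,x\rangle$ and $y_t\in\operatorname{argmax}_{y\in Y(\gamma_t)}\langle z_t,y\rangle$. Update
$$\gamma_{t+1}=(1-\eta)\gamma_t+\eta y_t,\qquad z_{t+1}=(1-\eta)z_t+\eta(x_t-y_t).$$
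3. If $\|z_{t+1}\|>r$, return the *list* $(\gamma_0,\dots,\gamma_t)$.

If no list is returned, return the *point* $\gamma_n$.

The main algorithm has two phases.

**Search phase.** Keep a stack of points, initially empty, for $J=\lceil4+16K/\varepsilon+128\ln(3/\beta)\rceil$ rounds. Each round does one of the following.

- If the stack is empty, run Probe$(\mathcal P,r,5)$ and push $\bar y$.
- Otherwise run Probe$(\{u\},r,5)$ on the top point $u$. If the estimate exceeds $7r$, pop $u$. If not, run Descend$(u)$, and push the point or record the list that it returns.

**Selection phase.** Put $I=\lceil\log_2(8D/r)\rceil$. For $1\le i\le I$, put $\alpha_i=2^{-i}D$ and $n_i=\lceil8I\alpha_i/r\rceil$. Put $J'=\lceil4\ln(3/\beta)\rceil$ and $\lambda'=\ln\big(12J'(1+\sum_in_i)/\beta\big)$. Make $J'$ trials of the following form.

1. Choose a search round uniformly. If it recorded no list, end the trial.
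2. For each $i$, draw $n_i$ independent uniform points from its list. *Certify* a drawn point $\gamma$ if $Y(\gamma)$ is empty, or if the estimate from Probe$(Y(\gamma),\alpha_i/2,\lambda')$ exceeds $\alpha_i/2$.
3. For the first certified $\gamma$, if there is one, run Probe$(\{\gamma\},r,\lambda')$. If the estimate is at most $11r$, output $\gamma$ and stop.

If all trials fail, output any point of $\mathcal P$.

Several ingredients are classical. Probe is a form of Blackwell approachability [13], and descent sets are in the spirit of feasible direction methods [14]. Backtracking after unreliable tests comes from [15], sampling at several scales from [16], and a final selection phase from [17].

## 3 Performance bounds for non-convex cost functions

### 3.1 Preliminaries

Let $\tilde x_t$ be the conditional mean of $x_t$ given the history before slot $t$. Given that history, any causal decision rule is a stationary randomized rule, so $\tilde x_t\in\Gamma$. If $x_t$ minimizes $\langle w,\cdot\rangle$ over $\mathcal X_{S[t]}$ and $w$ is determined by the history, comparison with every stationary rule gives

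$$\langle w,\tilde x_t\rangle=\min_{v\in\Gamma}\langle w,v\rangle. \tag{3}$$

We use Pinelis's inequality [18, Theorem 3.5]. Martingale differences $\xi_t$ in a Euclidean space with $\|\xi_t\|\le c$ satisfy

$$\Pr\Big[\max_{s\le n}\Big\|\sum_{t<s}\xi_t\Big\|>c\sqrt{2n\lambda}\Big]\le2e^{-\lambda}. \tag{4}$$

The next two lemmas hold conditionally on the history before the routine starts.

**Lemma 3.1.** *Let $\Delta=\operatorname{dist}(Y,\Gamma)$. With probability at least $1-4e^{-\lambda}$, the estimate of Probe$(Y,\alpha,\lambda)$ is within $\alpha$ of $\Delta$, and $\operatorname{dist}(\bar y,\Gamma)\le\Delta+2\alpha$.*

*Proof.* Put $\xi_t=x_t-\tilde x_t$ and $R_t=(\|Q_t\|^2+nD^2)^{1/2}$. Comparing with a closest pair of points of $\Gamma$ and $Y$, (3) gives $\langle Q_t,\tilde x_t-y_t\rangle\le\Delta\|Q_t\|$. By concavity of the square root,

$$R_{t+1}\le R_t+\Delta+\langle Q_t/R_t,\xi_t\rangle+\frac{D}{2\sqrt n}.$$

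Apply (4) to $\xi_t$ and to $\langle Q_t/R_t,\xi_t\rangle$. Outside the two exceptional events,

$$\frac{\|Q_n\|}{n}\le\Delta+\frac{D(3/2+\sqrt{2\lambda})}{\sqrt n}\le\Delta+\alpha .$$

The average of the $\tilde x_t$ lies in $\Gamma$, so also

$$\Delta\le\operatorname{dist}(\bar y,\Gamma)\le\frac{\|Q_n\|+\|\sum_t\xi_t\|}{n}\le\frac{\|Q_n\|}{n}+\alpha.\qquad\square$$

**Lemma 3.2.** *All iterates of Descend$(u)$ lie in $\mathcal P$, and a returned point satisfies $f(\gamma_n)\le f(u)-\varepsilon/2$. With probability at least $1-4e^{-5}$, the following also hold.*

1. *A returned point is within $\operatorname{dist}(u,\Gamma)/2+2r$ of $\Gamma$.*
2. *Every member of a returned list is within $\operatorname{dist}(u,\Gamma)+2r$ of $\Gamma$, and the average margin over the list is at least $r/4$.*

*Proof.* Convexity gives $\gamma_t\in\mathcal P$. Smoothness gives

$$f(\gamma_{t+1})-f(\gamma_t)\le-\eta\varepsilon+LD^2\eta^2/2\le-\eta\varepsilon/2.$$

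Put $\xi_t=x_t-\tilde x_t$ until the routine stops, and $\xi_t=0$ afterwards. Before stopping, $\|z_t\|\le r$. Since $D\sqrt{10/n}\le r/8$, inequality (4) shows that with the stated probability, for all $s\le n$,

$$\eta\Big\|\sum_{t<s}\xi_t\Big\|\le\frac r8,\qquad \eta\Big|\sum_{t<s}\langle z_t,\xi_t\rangle\Big|\le\frac{r^2}8.$$

The updates give

$$\gamma_s+z_s=(1-\eta)^su+\sum_{t<s}\eta(1-\eta)^{s-1-t}(\tilde x_t+\xi_t).$$

By summation by parts, the terms involving $\xi_t$ have a sum of norm at most $r/4$. Hence every returned iterate satisfies $\operatorname{dist}(\gamma_s,\Gamma)\le(1-\eta)^s\operatorname{dist}(u,\Gamma)+2r$. Both distance claims follow, since $(1-\eta)^n\le1/2$.

A list returned in step 1 has margin $D\ge r/4$. For step 3, (3) gives $\langle z_t,\tilde x_t-y_t\rangle\le r\mu(\gamma_t)$, so

$$\|z_{t+1}\|^2\le\|z_t\|^2+2\eta r\mu(\gamma_t)+2\eta(1-\eta)\langle z_t,\xi_t\rangle+\eta^2D^2.$$

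Summing over the list yields $r^2<2\eta r\sum_t\mu(\gamma_t)+r^2/4+\eta D^2$. Thus $\eta\sum_t\mu(\gamma_t)\ge r/4$, and the list has at most $1/\eta$ members. $\square$

### 3.2 Convergence time bound

**Theorem 3.1.** *The output $\gamma$ always satisfies $\langle\mathbf a_i,\gamma\rangle\le b_i$ for all $i$. With probability at least $1-\beta$,*

$$\mathcal G(\gamma)\le\varepsilon\qquad\text{and}\qquad\operatorname{dist}(\gamma,\Gamma)\le\delta.$$

*With $\Lambda=\ln(2D/(\delta\beta))$, the number of slots is at most an absolute constant times*

$$\Big(\frac K\varepsilon+\Lambda\Big)\Big(\frac{D^2}{\delta^2}+\frac{LD^2}{\varepsilon}\Big)+\frac{\Lambda^3D^2}{\delta^2}.$$

*Proof.* Every possible output lies in $\mathcal P$.

*Search phase.* Call a point *good* if it is within $6r$ of $\Gamma$. Call a list *valid* if its members are within $10r$ of $\Gamma$ and its average margin is at least $r/4$. Call a round *regular* if the events of Lemmas 3.1 and 3.2 hold for its calls.

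Given the past, a round is irregular with probability at most $8e^{-5}<1/16$. By the Azuma–Hoeffding inequality, at most $J/8$ rounds are irregular, except with probability $e^{-J/128}\le\beta/3$.

Let $\Phi$ be the number of good points on the stack minus the number of other points on it. The cost falls by at least $\varepsilon/2$ between consecutive stack entries, so $\Phi\le1+4K/\varepsilon\le J/4$.

In a regular round, a point pushed onto an empty stack is good, and a popped point is not good. A top point that passes its test is within $8r$ of $\Gamma$, so Descend returns a good point or a valid list. Hence a regular round either increases $\Phi$ by one, or records a valid list and leaves $\Phi$ unchanged. An irregular round decreases $\Phi$ by at most one. The number of valid lists is therefore at least $J-2(J/8)-J/4=J/2$.

*Selection phase.* Every $\mu\in[0,D]$ satisfies

$$\mu\le\alpha_I+\sum_{i=1}^I\alpha_i\mathbf 1\{\mu>\alpha_i\},$$

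and $\alpha_I\le r/8$. So each valid list has a scale $i$ at which a fraction at least $r/(8I\alpha_i)$ of its members have margin above $\alpha_i$.

Make all random choices of rounds and list members at the start of the phase. A trial picks a valid list and draws such a member at its scale with probability at least $(1-e^{-1})/2>1/4$. Some trial does so, except with probability $\beta/3$. By a union bound, all selection probes satisfy Lemma 3.1, except with probability $\beta/3$.

On these events, every certified point has positive margin, and every point accepted in step 3 is within $12r=\delta$ of $\Gamma$. If the successful trial is reached, it certifies a member of a valid list, and that member is accepted. The accuracy claim now follows from (2).

*Time.* Each search round takes $O(D^2/\delta^2+LD^2/\varepsilon)$ slots. Since $\alpha_i>r/16$, we have $n_i\le24I\alpha_i/r$ and $\sum_i1/\alpha_i\le32/r$. A trial therefore takes

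$$O\Big(D^2\lambda'\Big(r^{-2}+\sum_in_i/\alpha_i^2\Big)\Big)=O(I\lambda'D^2/r^2)$$

slots. Each of $I$, $\lambda'$ and $J'$ is $O(\Lambda)$. $\square$

**Corollary 3.1.** *Fix $K,L,M,D$. For small $\varepsilon$ and $\varepsilon\le\delta\le\sqrt\varepsilon$, an $(\varepsilon,\delta)$-solution with $\gamma\in\mathcal P$ and $\mathbb E[\max\{\mathcal G(\gamma),0\}]\le\varepsilon$ is found in $O(1/(\varepsilon\delta^2))$ slots.*

*Proof.* Use accuracies $\varepsilon/2$ and $\delta/2$, with $\beta=\min\{\varepsilon/(2MD),\delta^2/(2D^2)\}$. On the failure event, $\mathcal G\le MD$ and the distance is at most $D$. $\square$

### 3.3 A variant with one linear minimization per slot

For the expectation criterion of [1], the minimization over a descent set can be avoided at a logarithmic cost. The following variant applies the exponential potential idea of [5, 6] to the algorithm of [1].

As in [1], assume $0\in\Gamma$ and $|\langle\mathbf a_i,x\rangle-b_i|\le B$ on $\mathcal B$. Let $N\ge1$ and $l=\ln(N(2+MDT))$, and suppose $T\ge4l$. Set $\eta=T^{-1/2}$, $s=\sqrt{l/T}/B$, $\gamma_{-1}=0$ and $Q_i(0)=s/N$. In slot $t$, choose $x_t\in\mathcal X_{S[t]}$ to minimize $\langle\nabla f(\gamma_{t-1})+\sum_iQ_i(t)\mathbf a_i,x\rangle$. With $g_i(t)=\langle\mathbf a_i,x_t\rangle-b_i$, update

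$$\gamma_t=(1-\eta)\gamma_{t-1}+\eta x_t,\qquad Q_i(t+1)=Q_i(t)(1+sg_i(t)).$$

**Theorem 3.2.** *A point $\gamma$ drawn uniformly from $\gamma_{-1},\dots,\gamma_{T-2}$ satisfies*

$$\mathbb E[\mathcal G(\gamma)]\le\frac{2K+LD^2/2}{\sqrt T}+\frac1T,\qquad \mathbb E[\operatorname{dist}(\gamma,\Gamma)^2]\le\frac{D^2}{\sqrt T},$$

$$\langle\mathbf a_i,\mathbb E[\gamma]\rangle-b_i\le\frac{2B\sqrt l+\|\mathbf a_i\|D}{\sqrt T}.$$

*Proof.* Since $|sg_i(t)|\le1/2$, the queues stay positive. By (3),

$$\mathbb E\big[\langle\nabla f(\gamma_{t-1}),x_t-\gamma_{t-1}\rangle+\langle Q(t),g(t)\rangle\big]\le-\mathbb E[\mathcal G(\gamma_{t-1})].$$

Sum over $t<T$. By smoothness, the first terms total at least $-2K/\eta-LD^2\eta T/2$. The second terms total $\sum_iQ_i(T)/s-1\ge-1$. This proves the gap bound.

Comparison with any feasible point in (3) also gives $\mathbb E\langle Q(t),g(t)\rangle\le MD$. Hence $\mathbb E[Q_i(T)]/Q_i(0)\le e^l$. Jensen's inequality and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ give $s\,\mathbb E\sum_tg_i(t)\le2l$. The constraint bound follows because $\sum_t(x_t-\gamma_{t-1})=\gamma_{T-1}/\eta$.

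Finally, $\gamma_t$ differs from a point of $\Gamma$ by $\sum_{j\le t}\eta(1-\eta)^{t-j}(x_j-\tilde x_j)$. By orthogonality of martingale differences, this has second moment at most $\eta D^2$. $\square$

## 4 A converse for all statistics-unaware algorithms

**Theorem 4.1.** *There are absolute constants $\varepsilon_0,C_0>0$ with the following property. For $\varepsilon\le\varepsilon_0$ and $\varepsilon\le\delta\le\sqrt\varepsilon$, there exist a finite-dimensional $\mathcal B$, a cost $f$ and option sets $\mathcal X_s$, with $N=0$, $0\in\mathcal X_s$ and $K,L,M,D\le C_0$. If*

$$T\le\frac{1}{\varepsilon\delta^2\ln^{40}(1/\varepsilon)},$$

*then no randomized function of $S[0],\dots,S[T-1]$ is an $(\varepsilon,\delta)$-solution for every state distribution.*

Since $N=0$, assuming Slater's condition does not avoid this bound. The power of the logarithm has not been optimized.

The instance is built on a tree of depth about $1/\varepsilon$. Moving down one edge requires information from about $1/\delta^2$ states, and those states carry no information further down that branch. This mechanism adapts the fingerprinting arguments of adaptive data analysis [19, 20, 21]. There an adversary reacts to the algorithm. Here one fixed smooth cost must force every nearly stationary point to reveal a complete path.

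### 4.1 Construction

Local symbols from Sections 2 and 3 are reused. All $O(\cdot)$ and $o(1)$ estimates are uniform as $\varepsilon\to0$. Set

$$\ell=\lceil20\log_2(1/\varepsilon)\rceil,\quad R=2^\ell,\quad p=R^3,\quad \tau=\varepsilon^5,$$

$$\sigma=\ell^{12}\delta,\quad k=\lfloor\ell^{-13}/\varepsilon\rfloor-1,\quad H=\ell^5(k+1).$$

**The tree.** A *letter* is a pair $(i,\pm)$ with $1\le i\le p$. A *word* $\omega$ of level $j\in\{0,\dots,\ell\}$ is a sequence of $2^j$ letters with distinct indices. For $y\in\mathbb R^p$, let $y(\omega)$ be the average of $\pm y_i$ over the letters of $\omega$.

The tree has depth $k$. An internal node $v$ has one child $(v,\omega,q)$ for every word $\omega$ of level $\ell$ and every $q\in\tau\mathbb Z\cap[\sigma/4,1]$. There are $\exp(O(kR\ell))$ nodes.

Let $\xi=(\xi_v)$ assign a vector in $\mathbb R^p$ to each internal node. For a node $v=v_j$ with path $v_0,\dots,v_j$ from the root and edge labels $(\omega_i,q_i)$, define

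$$\Delta_\xi(v)=\sum_{i=1}^j|\xi_{v_{i-1}}(\omega_i)-q_i|,\qquad h_\xi(v)=\big(\ell^5(j+1)-\Delta_\xi(v)/\tau\big)_+ .$$

The *height* $h_\xi(v)$ lies in $[0,H]$. Put $\chi_\xi(v)=\min\{h_\xi(v),1\}$.

**The states.** The distribution is indexed by an unknown array $\theta=(\theta_v)$. In each slot, draw $\xi=\theta+\zeta$, where $\zeta$ has fresh independent standard normal entries. Call $v$ *visible* if $\Delta_\xi(v)\le H\tau$. Ancestors of visible nodes are visible. The state records which nodes are visible, together with $\xi_v$ for each visible internal node.

**The first factor of the option set.** Let $\operatorname{tri}(y)=(1-|y|)_+$. For $h\in[0,H]$, define the unit vector $\phi(h)=(\sqrt{\operatorname{tri}(h-j)})_{j=0}^H$. Let $\Pi$ be the projection onto the ball of radius 2 in $\mathbb R^p$. Let $\mathcal A$ be the set of nonnegative vectors, indexed by nodes, with norm at most one. Define the linear map $J_\xi a=(x,z,c,u)$ by

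$$x=a,\qquad z_v=a_v\phi(h_\xi(v)),\qquad c_v=a_v\chi_\xi(v)\,\Pi(\xi_v/\sqrt p),$$

$$u_{v,\omega}=\sum_q a_{(v,\omega,q)}\,\chi_\xi(v,\omega,q)\operatorname{tri}\big((\xi_v(\omega)-q)/\tau\big).$$

In $c$ and $u$, the node $v$ is internal and $\omega$ has level $\ell$. Invisible nodes have height zero, so the state determines $J_\xi$. The set $J_\xi\mathcal A$ lies in

$$\mathcal B_1=\{(x,z,c,u): z,u\ge0,\ \ \|x\|,\|z\|,\|u\|\le1,\ \ \|c\|\le2\}.$$

**The second factor.** Consider nonnegative measures $\nu$ on pairs $(v,\omega)$, with $v$ internal and $\omega$ of any level. Write $\nu_v=\sum_\omega\nu(v,\omega)$. The *letter marginal* $\bar\nu(v,i,\pm)$ is obtained by dividing the mass of each word equally among its letters. Call $\nu$ *balanced* if $\bar\nu(v,i,+)+\bar\nu(v,i,-)=\nu_v/p$ for all $v,i$.

Let $\mathcal K$ be the set of $(b,w,g)$ for which some balanced probability measure $\nu$, called a *witness*, satisfies

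$$\|w_v\|\le b_v\le\sqrt{\nu_v},\qquad -\sqrt{\bar\nu(v,i,-)}\le w_{v,i}\le\sqrt{\bar\nu(v,i,+)},\qquad 0\le g_{v,\omega}\le\sqrt{\nu(v,\omega)}.$$

These constraints are jointly convex in $(b,w,g,\nu)$. So $\mathcal K$ is compact and convex. It contains zero, and its points satisfy $\|b\|,\|w\|,\|g\|\le1$. Set

$$\mathcal X_S=J_\xi\mathcal A\times\mathcal K,\qquad \mathcal B=\mathcal B_1\times\mathcal K.$$

**The cost.** For $\omega$ of level $j$, put $\kappa_\omega=\ell^2(j+1)$. Define

$$C(g_v)=\sum_{\omega,\omega'}g_{v,\omega}\,g_{v,\omega'}\,g_{v,\omega\omega'},$$

where the sum is over ordered pairs of equal level whose concatenation $\omega\omega'$ is a word. With the convention $0/0=0$, put

$$Z(b,g)=\sum_{v,\omega}(\kappa_\omega+1)g_{v,\omega}^2+\sum_{v}\ \sum_{\omega\text{ of level }0}\frac{b_vg_{v,\omega}}{\sqrt p}+\sum_v\frac{C(g_v)}{\|g_v\|}.$$

Let $W$ multiply each coordinate $z_{v,j}$ by $j$. The cost is $f=F/H$, where

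$$F=4H\|z\|^4-H\|z\|^2-\langle z,Wz\rangle-x_{\rm root}-\ell^4\Big(2\langle x,b\rangle+\frac{\langle c,w\rangle}{\sigma}\Big)-\langle u,g\rangle-Z(b,g).$$

Inner products run over the indices common to their arguments.

Concatenation is injective, so by Cauchy–Schwarz the trilinear form defining $C$ has norm at most one. The function $C(g_v)/\|g_v\|$ is homogeneous of degree two, with gradient $O(\|g_v\|)$ and Hessian $O(1)$ away from zero. Its gradient is therefore $O(1)$-Lipschitz. Different $v$ use disjoint coordinates. Since $\ell^4/(\sigma H)\le2\varepsilon/\delta\le2$, all of $K,L,M,D$ are $O(1)$.

### 4.2 Convergence time lower bound

Give $\theta$ independent $N(0,\sigma^2)$ entries, and put $m_0=\sqrt{2/\pi}$. Call $\theta$ *typical* if, for every internal $v$,

$$\Big|\frac{\|\theta_v\|_1}{\sigma p}-m_0\Big|\le\frac1\ell,\qquad \Big|\frac{\|\theta_v\|^2}{\sigma^2p}-1\Big|\le\frac1\ell.$$

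Each node fails with probability $\exp(-\Omega(p/\ell^2))$, so $\theta$ is typical with probability $1-o(1)$. Call a leaf *live* if $h_\theta(v)>0$, and put $\Gamma_\theta=J_\theta\mathcal A\times\mathcal K$.

The proof uses three lemmas. The last two are proved in the appendix.

**Lemma 4.1.** *For $T$ as in Theorem 4.1, any randomized rule that selects a leaf from $T$ states selects a live leaf with probability $O(\varepsilon)$.*

*Proof.* Put $m=\sigma^{-2}$. For small $\varepsilon$, we have $T\le km/\ell^2$ and $T,m\le\varepsilon^{-3}$. Let the selected path be $v_0,\dots,v_k$, with labels $(\omega_j,q_j)$. Let $I_j$ be the set of slots in which $v_j$ is visible, so that $I_0\supseteq\dots\supseteq I_k$. Superscripts denote slots.

The visibility of a node is determined by data at its visible strict ancestors. Hence the likelihood of the observations is the product of the Gaussian densities of the recorded vectors. Given the observations, $\theta_{v_{j-1}}$ is therefore Gaussian, with mean $\sum_{t\in I_{j-1}}\xi^t_{v_{j-1}}/(|I_{j-1}|+m)$ and independent coordinates of variance $1/(|I_{j-1}|+m)$. It follows that

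$$Y_j=m\,\theta_{v_{j-1}}(\omega_j)-\sum_{t\in I_{j-1}}\zeta^t_{v_{j-1}}(\omega_j)$$

is conditionally centered Gaussian with variance at most $(T+m)/R$. By Chebyshev's inequality, all $|Y_j|\le1$, except with probability $k(T+m)/R=O(\varepsilon)$.

Suppose this holds and the leaf is live. Then $|\theta_{v_{j-1}}(\omega_j)-q_j|\le H\tau$, so $|\zeta^t_{v_{j-1}}(\omega_j)|\le2H\tau$ for $t\in I_j$. Since $q_j\ge\sigma/4$,

$$\sum_{j=1}^k\ \sum_{t\in I_{j-1}\setminus I_j}\zeta^t_{v_{j-1}}(\omega_j)\ \ge\ k\Big(\frac1{4\sigma}-(m+2T)H\tau-1\Big)\ \ge\ \frac k{5\sigma}. \tag{5}$$

Now fix a leaf and $k$ disjoint sets of slots. The corresponding sum in (5) is centered Gaussian with variance at most $T/R$. There are at most $\exp(O(kR\ell))(k+1)^T=\exp(O(kR\ell))$ such choices. So (5) has probability at most

$$\exp\Big(O(kR\ell)-\frac{k^2Rm}{50T}\Big)\le\exp\big(kR(O(\ell)-\ell^2/50)\big)=O(\varepsilon).\qquad\square$$

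**Lemma 4.2.** *For typical $\theta$, the Hausdorff distance between $\Gamma$ and $\Gamma_\theta$ is $O(\varepsilon^2)$.*

**Lemma 4.3.** *Let $\theta$ be typical, let $\gamma=(x,z,c,u,b,w,g)\in\mathcal B$, and put $\rho=\operatorname{dist}(\gamma,\Gamma_\theta)$. Let $E$ be the condition that $\rho\le\ell\delta$ and $\sum_{v\text{ live}}\|z_v\|^2\le1/\ell$. Then*

$$H\,\mathcal G(\gamma)\ge\ell^{-7}\mathbf 1_E-O\big(H\rho^2+\ell^4\rho/\sigma+\varepsilon\big).$$

*Proof of Theorem 4.1.* Suppose the output is an $(\varepsilon,\delta)$-solution for every $\theta$. For typical $\theta$, Lemma 4.2 gives $\mathbb E[\rho^2]\le4\delta^2$. So $\Pr[\rho>\ell\delta]=o(1)$, and the error term in Lemma 4.3 has mean $O(\ell^{-8})$.

From the output, select each leaf $v$ with probability $\|z_v\|^2$, and assign the remaining probability to a fixed leaf. Lemma 4.1 shows that $\mathbb E\sum_{v\text{ live}}\|z_v\|^2=O(\varepsilon)$. By Markov's inequality, $E$ has probability $1-o(1)$ given that $\theta$ is typical.

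Averaging Lemma 4.3 over typical $\theta$ now gives $H\varepsilon\ge(1-o(1))\ell^{-7}$. This contradicts $H\varepsilon\le\ell^{-8}$. $\square$

## 5 Time averages in non-convex opportunistic scheduling

Following [1], allow $T$ slots for learning, and evaluate the next $T$ slots through $\bar x=\frac1T\sum_{t=T}^{2T-1}x_t$. The work [1] bounds the expected gap at a conditional mean of $\bar x$, and the mean constraint violation, by $O(T^{-1/3})$. The same rate holds for the realized average with high probability, and its exponent is optimal.

**Corollary 5.1.** *For large $T$, there is a statistics-unaware scheduler for which, with probability at least $1-1/T$,*

$$\mathcal G(\bar x)\le C_1T^{-1/3},\qquad\langle\mathbf a_i,\bar x\rangle-b_i\le C_1\|\mathbf a_i\|T^{-1/3}\ \text{ for all } i,$$

*where $C_1$ depends only on $K,L,M,D$. Conversely, every statistics-unaware scheduler has $\mathbb E[\mathcal G(\bar x)]>T^{-1/3}/\ln^{14}T$ on some instance with $N=0$ and $K,L,M,D\le C_0$.*

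*Proof.* Apply Theorem 3.1 with $\beta=1/(2T)$ and with $\varepsilon=\delta$ a large enough multiple of $T^{-1/3}$. It returns $\gamma\in\mathcal P$ within $T$ slots. In the next $T$ slots, run Probe$(\{\gamma\},\alpha,\lambda)$ with $\lambda=\ln(8T)$ and $\alpha=3D\sqrt{\lambda/T}$. Its estimate equals $\|\bar x-\gamma\|$. With probability at least $1-1/T$, this is at most $\delta+\alpha$, and $\mathcal G(\gamma)\le\varepsilon$. The first claim follows because $\mathcal G$ is $(LD+M)$-Lipschitz.

For any causal scheduler, $\tilde x_t\in\Gamma$ implies $\mathbb E[\operatorname{dist}(\bar x,\Gamma)^2]\le D^2/T$. The converse follows from Theorem 4.1 with $2T$ states and $\varepsilon=\delta=T^{-1/3}/\ln^{14}T$. $\square$

## Appendix

### Proof of Lemma 4.2

By (3), the support function of $\Gamma$ is the expected support function of $\mathcal X_S$. It therefore suffices to prove $\mathbb E\|(J_\xi-J_\theta)^\top y\|^2=O(\varepsilon^4)$ for every unit vector $y$. We treat the $z$, $u$ and $c$ components separately.

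For a word of level $\ell$, $\zeta_v(\omega)$ has variance $1/R$. Hence

$$\mathbb E|h_\xi(v)-h_\theta(v)|\le\frac{k}{\tau\sqrt R}\le\varepsilon^4,\qquad \mathbb E(\chi_\xi(v)-\chi_\theta(v))^2\le\varepsilon^4 .$$

Also, $\sum_{j\in\mathbb Z}|\operatorname{tri}(h-j)-\operatorname{tri}(h'-j)|\le2|h-h'|$. This gives $\mathbb E\|\phi(h_\xi(v))-\phi(h_\theta(v))\|^2\le2\varepsilon^4$.

Together with $\sum_j\operatorname{tri}(h-j)=1$, the same estimates show that each row defining $u_{v,\omega}$ has mean squared error $O(\varepsilon^4)$. These rows have disjoint supports.

For $c$, typicality gives $\|\theta_v\|\le\sqrt p$. The error in block $v$ is

$$(\chi_\xi(v)-\chi_\theta(v))\frac{\theta_v}{\sqrt p}+\chi_\xi(v)\frac{\zeta_v}{\sqrt p}+\chi_\xi(v)\Big(\Pi\Big(\frac{\xi_v}{\sqrt p}\Big)-\frac{\xi_v}{\sqrt p}\Big).$$

In a fixed unit direction, the three terms have second moments at most $\varepsilon^4$, $1/p$ and $\mathbb E(\|\zeta_v\|^2/p-1)^2=2/p$. Summing over blocks, weighted by the squared norms of the blocks of $y$, proves the claim. $\square$

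### Proof of Lemma 4.3

Write $h=h_\theta$ and $\chi=\chi_\theta$, and let $h$ also denote multiplication by the heights.

**Step 1: splitting the gap.** Let $V$ be the isometry $a\mapsto(a_v\phi(h(v)))_v$. Put $a=V^\top z$ and $e=z-Va$. Then $a\in\mathcal A$, $\|e\|\le\rho$, and $(x,z,c,u)$ is within $O(\rho)$ of $J_\theta a$. With $\lambda=8H\|z\|^2-H$, we have $\nabla_zF=2(\lambda-W)z$.

The squared entries of $\phi(h)$ form a distribution with mean $h$, supported on adjacent integers. So $(\lambda-W)V=V(\lambda-h)+U$, where $\|U\|\le1$ and $U^\top V=0$. Consequently,

$$V^\top(\lambda-W)z=(\lambda-h)a+U^\top e,\qquad |\langle(\lambda-W)z,e\rangle|=O(\rho+H\rho^2).$$

The remaining terms of $F$ contribute to $-J_\theta^\top\nabla_{x,z,c,u}F$ the vector $P$ with entries

$$P_v=\mathbf 1\{v=\text{root}\}+\ell^4\Big(2b_v+\chi(v)\frac{\langle\theta_v,w_v\rangle}{\sigma\sqrt p}\Big)+\chi(v)\operatorname{tri}\Big(\frac{\theta_{v'}(\omega)-q}{\tau}\Big)g_{v',\omega}.$$

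The middle term is present for internal $v$, and the last for $v=(v',\omega,q)$. Each term is nonnegative, because $\|w_v\|\le b_v$ and $\|\theta_v\|\le2\sigma\sqrt p$. Also $\|P\|=O(\ell^4)$.

Put $\psi=P+2(h-\lambda)a$, with positive and negative parts $\psi_\pm$. Define

$$G_1=\max_{a'\in\mathcal A}\langle\psi,a'-a\rangle\ \ge\ (1-\|a\|)\|\psi_+\|+\langle\psi_-,a\rangle\ \ge\ 0,$$

$$G_2=\max_{y\in\mathcal K}\langle\nabla_{b,w,g}F,(b,w,g)-y\rangle\ \ge\ 0.$$

Since $\|\nabla F\|=O(H)$, replacing $\Gamma$ by $\Gamma_\theta$ changes $H\mathcal G$ by $O(\varepsilon)$. The gradient in $(x,c,u)$ has norm $O(\ell^4/\sigma)$. Hence

$$H\mathcal G(\gamma)\ge G_1+G_2-O(H\rho^2+\ell^4\rho/\sigma+\varepsilon).$$

Assume that $E$ holds and that $G_1,G_2<\ell^{-7}$. We derive a contradiction.

**Step 2: $a$ concentrates on high nodes.** Since $\psi_-\ge2(\lambda-h)_+a-P$ entrywise,

$$\sum_v(\lambda-h(v))_+a_v^2=O(\ell^4). \tag{6}$$

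If $\|z\|^2\ge1/3$, then $\lambda-h\ge2H/3$ and $\|a\|^2\ge1/3-o(1)$, contradicting (6). Thus $\|a\|^2<1/3$, and

$$\|\psi_+\|\le3\ell^{-7}. \tag{7}$$

The root has height $\ell^5$ and $P_{\rm root}\ge1$, so (7) forces $\lambda>\ell^5$. In particular, $\|z\|^2>1/8$ and $\|a\|\ge1/3$.

Call $v$ *high* if $h(v)\ge\lambda-\ell^5/2$. High nodes have $\chi(v)=1$. By (6), the sum of $a_v^2$ over nodes that are not high is $O(1/\ell)$. By $E$, the same holds for high leaves. So $a/\|a\|$ is within $o(1)$ of a nonnegative unit vector $\hat a$ supported on high internal nodes.

**Step 3: the words correlate with $\theta$.** Let $\nu$ be a witness for $(b,w,g)$. The point

$$b'=\hat a,\qquad w'_{v,i}=\hat a_v\operatorname{sign}(\theta_{v,i})/\sqrt p,\qquad g'=0$$

belongs to $\mathcal K$, with a witness on level zero. Here $\operatorname{sign}(0)=1$. Use this point as a comparator in $G_2$. The gradients of $Z$ and $\langle u,g\rangle$ are $O(\ell^3)$, and $\rho/\sigma=o(1)$. Dividing by $\ell^4\|a\|$ gives

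$$\sum_v\hat a_v\Big(2b_v+\frac{\langle\theta_v,w_v\rangle}{\sigma\sqrt p}\Big)\ge2+m_0-o(1). \tag{8}$$

Write $\bar\nu(v,i,\operatorname{sign}\theta_{v,i})=\pi_{v,i}\nu_v/p$ with $\pi_{v,i}\in[0,1]$, and put

$$s_v=\frac1{\sigma p}\sum_i|\theta_{v,i}|(1-\pi_{v,i})\in[0,1].$$

Since $\sqrt\pi\le(1+\pi)/2$, the constraints on $w$ give

$$\frac{\langle\theta_v,w_v\rangle}{\sigma\sqrt p}\le\sqrt{\nu_v}\,\big(m_0+1/\ell-s_v/2\big).$$

Then (8) implies that $b$ and $(\sqrt{\nu_v})_v$ are both within $o(1)$ of $\hat a$, and that $\sum_v\nu_vs_v=o(1)$.

Under $\nu$, the variable $X=\theta_v(\omega)/\sigma$ has mean $m_0-2\sum_v\nu_vs_v+o(1)=m_0+o(1)$. By Jensen's inequality and balance, its second moment is at most $1+o(1)$. Cauchy–Schwarz gives $\nu(X\ge1/2)\ge(m_0-1/2)^2-o(1)$. Chebyshev's inequality gives $\nu(\sigma X>1/2)=o(1)$.

Call $(v,\omega)$ *useful* if $v$ is high and $\theta_v(\omega)\in[\sigma/2,1/2]$. We have shown that

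$$\nu(\text{useful pairs})\ge0.088-o(1),\qquad \|b\|=1-o(1). \tag{9}$$

**Step 4: almost all mass is on level $\ell$.** We construct a comparator that leaves $b$, $w$ and all letter marginals unchanged. It merges words in pairs, and it splits the residual measure $\nu-g^2$ into letters.

Define a nonnegative vector $y$ as follows. On levels $1,\dots,\ell$, put

$$y_{v,\omega\omega'}=g_{v,\omega}\,g_{v,\omega'}/\|g_v\|.$$

On level zero, let $y_v^2$ be $b_v^2/\nu_v$ times the letter marginal of $\nu-g^2$ at $v$. By balance, these entries of $y$ are at most $b_v/\sqrt p$. The mass removed by merging is

$$r_{v,\omega}=\frac12\sum_{\omega'}\big(y_{v,\omega\omega'}^2+y_{v,\omega'\omega}^2\big)\le g_{v,\omega}^2 .$$

With $t=\ell^{-7}$, define, entrywise in each block $v$,

$$g'=\sqrt{g^2-tr+ty^2},\qquad \nu'=(g')^2+(1-tb_v^2/\nu_v)(\nu-g^2).$$

The measure $\nu'$ is nonnegative and has the same letter marginal as $\nu$. Hence $(b,w,g')\in\mathcal K$.

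Write $-\nabla_gF=2\kappa g+P'$. In block $v$, the vector $P'$ is the sum of four nonnegative terms:

- $(2-C(g_v)/\|g_v\|^3)\,g_v$;
- $\nabla C(g_v)/\|g_v\|$;
- $b_v/\sqrt p$ on level zero;
- $u_v$ on level $\ell$.

Thus $P'\ge y$ entrywise, and $\|P'\|\le2+3+\sqrt2+1\le8$.

Consider one coordinate. If $g'\ge g$, then $g'-g\le\sqrt t\,P'$. Since $\kappa\sqrt t\le1$, this gives $\kappa(g'-g)^2\le P'(g'-g)$. If $g'<g$, then $g-g'\le tg$. In both cases,

$$(2\kappa g+P')(g'-g)\ge\kappa\big((g')^2-g^2\big)-\kappa t^2g^2-tP'g.$$

Merging raises $\kappa$ by $\ell^2$, and $\kappa=\ell^2$ on level zero. Therefore $\sum\kappa((g')^2-g^2)=t\ell^2\|y\|^2$. Summing over coordinates gives

$$t>G_2\ge t(\ell^2\|y\|^2-9),\qquad\text{so}\qquad \|y\|^2\le10/\ell^2. \tag{10}$$

The contribution of level zero to $\|y\|^2$ is

$$\sum_v\frac{b_v^2}{\nu_v}\big(\nu_v-\|g_v\|^2\big)\ge\|b\|^2-\|g\|^2 .$$

By (9) and (10), $\|g\|^2=1-o(1)$.

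Let $m_{v,j}$ be the sum of $g_{v,\omega}^2$ over words of level $j$. By balance, the words at $v$ that contain a given index have $\nu$-mass at most $R\nu_v/p$. So those sharing an index with a given word have mass at most $R^2\nu_v/p=\nu_v/R$. By Cauchy–Schwarz, the positive levels contribute at least

$$\sum_v\sum_{j<\ell}\frac{m_{v,j}(m_{v,j}-\nu_v/R)}{\|g_v\|^2}\ \ge\ \frac1\ell\Big(\sum_v\sum_{j<\ell}m_{v,j}\Big)^2-\frac1R$$

to $\|y\|^2$. Then (10) shows that $g^2$ has mass $o(1)$ below level $\ell$. Since $g^2\le\nu$, it follows from (9) that $g^2$ gives mass at least $0.08$ to useful pairs of level $\ell$.

**Step 5: a descent direction.** For each such pair $(v,\omega)$, let $q$ be a multiple of $\tau$ nearest to $\theta_v(\omega)$. Then $v^+=(v,\omega,q)$ is a child of $v$, and

$$h(v^+)\ge h(v)+\ell^5-1/2\ge\lambda.$$

Hence $\chi(v^+)=1$ and $\psi_{v^+}\ge P_{v^+}\ge g_{v,\omega}/2$. These children are distinct, so $\|\psi_+\|^2\ge0.02$. This contradicts (7). $\square$
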